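\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\own}{own}
\DeclareMathOperator{\wrt}{wr}

\title{\textbf{Livelock Analysis by Counting\\ in Self-Disabling Unidirectional Rings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Farahat's necessary condition for livelock: if a self-disabling protocol $T$ has a livelock on a unidirectional ring of any size, then its product transition graph has a non-empty witness-closed subgraph. The original proof rests on Klinkhamer and Ebnenasir's characterization of livelocks by torus tilings. We replace that theorem with one counting argument, which shows that two natural maps on the moves of a livelock commute. One map gives cyclicity and the other gives backward closure. The proof allows non-deterministic processes and simultaneous moves.

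We also compute the maximal witness-closed subgraph in $O(|T|^6)$ time, prove the accompanying sufficient condition directly with a corrected ring size, and show by example that burst closure does not remove the need for self-disabling.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A self-stabilizing protocol~\cite{dijkstra} must reach a legitimate configuration from wherever it starts. To prove that it does, one has to exclude \emph{livelocks}, executions that cycle forever through illegitimate configurations. For a parameterized ring protocol, this has to be done for all ring sizes at once.

\paragraph{Background.} On unidirectional rings the problem is undecidable, even for deterministic self-disabling processes. Klinkhamer and Ebnenasir~\cite{ke} proved this by characterizing livelocks as systems of periodic propagations, or equivalently as tilings of a torus. Farahat~\cite{farahat} derived from their characterization a one-sided test that runs in polynomial time. Its basis, and the main theorem of that paper, is that a livelock forces a non-empty \emph{witness-closed} subgraph in a graph on pairs of transitions. The proof is brief once a torus is given, because the passage from an execution to a torus is imported from~\cite{ke}.

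\paragraph{Our observation.} The subgraph can be read directly from the execution. A self-disabling process moves at most as often per period as its predecessor. On a ring these inequalities are all equalities, so neighbors take turns. It follows that the two maps
\[
s:\ \text{next move of the same process},
\qquad
b:\ \text{last earlier move of the predecessor}
\]
commute. Each move then gives an arc of the product graph. Iterating $s$ closes that arc into a cycle, and applying $b$ gives its backward arc.

\paragraph{Our contribution.}
\begin{enumerate}[nosep]
\item \emph{Necessary condition.} We prove Farahat's theorem from the definitions, for every self-disabling protocol and every ring size (Theorem~\ref{thm:necessary}). The proof uses no other result. This is the purpose of the paper; the items below are complements.
\item \emph{Sufficient condition.} We turn a closing backward chain into an explicit cyclic execution (Theorem~\ref{thm:sufficient}). Our ring is larger than the one stated in~\cite{farahat}, which can be too small.
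\item \emph{Algorithm.} The maximal witness-closed subgraph can be found in $O(|T|^6)$ time (Theorem~\ref{thm:algorithm}); the earlier bound was $O(|T|^8)$.
\item \emph{Scope.} The counting proof also covers asymmetric rings of self-disabling processes. The extension to non-self-disabling protocols proposed in~\cite{farahat} fails (Section~\ref{sec:extensions}).
\end{enumerate}

\section{Definitions}
\label{sec:defs}

We use the terminology of~\cite{farahat}. A \emph{unidirectional ring} of size $K\ge1$ has processes $P_i$, indexed modulo $K$. Each holds a value in $\mathbb{Z}_m$, and a \emph{configuration} lists these values. The \emph{predecessor} of $P_i$ is $P_{i-1}$.

\begin{definition}[Protocol]
A \emph{protocol} is a set $T\subseteq\mathbb{Z}_m^3$ of \emph{transitions} $t=(\pred(t),\own(t),\wrt(t))$. A process can \emph{fire} $t$ when it holds $\own(t)$ and its predecessor holds $\pred(t)$. Its value then becomes $\wrt(t)$.
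\end{definition}

\begin{definition}[Self-disabling]
$T$ is \emph{self-disabling} if there are no values $p,o,o',o''$ with $(p,o,o')\in T$ and $(p,o',o'')\in T$.
\end{definition}

\begin{definition}[Livelock]
\label{def:livelock}
In a \emph{step}, one or more processes each fire one transition, all reading the configuration before the step. A \emph{livelock} is a non-empty finite sequence of steps that ends in the configuration where it began.
\end{definition}

Interleaving is the case of one firing per step. We prescribe no set of legitimate configurations, since the product graph depends on $T$ alone. A necessary condition for livelocks in this sense applies in particular to those that avoid a given legitimate set.

\section{The Product Transition Graph}
\label{sec:product}

\begin{definition}[Product transition graph~\cite{farahat}]
\label{def:product}
The nodes of $G_\times(T)$ are the pairs $(t,w)\in T^2$ with $\pred(t)=\wrt(w)$; we call $w$ the \emph{witness}. There is an arc $(t,w)\to(t',w')$ when
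\[
\own(w')=\pred(t),\qquad \wrt(w')=\pred(t'),\qquad
\own(t')=\wrt(t),\qquad \own(w')=\wrt(w).
\]
The arc has \emph{$t$-pair} $(t,t')$ and \emph{$w$-pair} $(w,w')$. The first and second coordinates of a walk are its \emph{$t$-walk} and \emph{$w$-walk}.
\end{definition}

Between two nodes only the last two conditions need checking. The second just says that $(t',w')$ is a node, and the first follows from the fourth because $(t,w)$ is a node.

\section{Livelock Analysis via Counting}
\label{sec:analysis}

\subsection{Witness-Closed Subgraphs}

We identify a subgraph with its set of arcs.

\begin{definition}[Witness-closed subgraph~\cite{farahat}]
We call $G\subseteq G_\times(T)$ \emph{witness-closed} when both of the following hold.
\begin{enumerate}[nosep]
\item \textbf{Cyclicity:} each arc of $G$ belongs to a cycle of $G$.
\item \textbf{Backward closure:} the $w$-pair of each arc of $G$ is the $t$-pair of some arc of $G$.
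\end{enumerate}
Unions preserve both properties, so there is a largest witness-closed subgraph, denoted $G^*(T)$.
\end{definition}

\subsection{Necessary Condition: From Moves to Arcs}

\begin{theorem}[Necessary condition; {\cite[Theorem~2]{farahat}}]
\label{thm:necessary}
Let $T$ be a self-disabling protocol with a livelock on some unidirectional ring. Then $G_\times(T)$ has a non-empty witness-closed subgraph.
\end{theorem}

\begin{proof}
Repeat the livelock periodically in both directions of time. A \emph{move} $e$ is a firing by one process in one step, and $t_e$ is the transition fired. If $P_i$ has consecutive moves in steps $q<q'$, call the interval of steps $[q,q')$ a \emph{gap} of $P_i$.

\smallskip
\textbf{Counting.} Every gap of $P_i$ contains a move of $P_{i-1}$. Otherwise the two moves bounding it would read the same predecessor value, and would fire $(p,o,o')$ and $(p,o',o'')$, contrary to self-disabling. Let $n_i$ be the number of moves of $P_i$ per period. If $n_i>0$, then any $n_i$ consecutive gaps make up one period, so in all cases $n_i\le n_{i-1}$. Going around the ring, all the $n_i$ equal one number $N\ge1$. Hence every gap of $P_i$ contains \emph{exactly} one move of $P_{i-1}$.

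\smallskip
\textbf{The two maps.} For a move $e$ of $P_i$, let $se$ be the next move of $P_i$, and let $be$ be the last move of $P_{i-1}$ strictly before $e$. In the gap that starts at $e$, the first move of $P_{i-1}$ is $sbe$ and the last is $bse$, so these coincide (Figure~\ref{fig:square}). Moreover, a process holds the value it last wrote. Thus, for every move $e$,
\[
bse=sbe,\qquad \pred(t_e)=\wrt(t_{be}),\qquad \own(t_{se})=\wrt(t_e).
\]

\textbf{The subgraph.} By the second identity, $\nu(e)=(t_e,t_{be})$ is a node. By the first, $\nu(se)=(t_{se},t_{sbe})$. By the third, applied to $e$ and to $be$, there is an arc $\nu(e)\to\nu(se)$. Call it $\alpha(e)$, and let $G$ be the non-empty set of all these arcs.

The move $s^Ne$ repeats $e$ one period later, so $\alpha(e),\alpha(se),\dots,\alpha(s^{N-1}e)$ is a closed walk in $G$. This gives cyclicity. The $w$-pair of $\alpha(e)$ is $(t_{be},t_{sbe})$, which is the $t$-pair of $\alpha(be)$. This gives backward closure.
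\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, every node/.style={font=\small}]
  \fill[black!8] (2,-0.45) rectangle (6,1.2);
  \node at (-1.5,1.6) {$P_i$};
  \node at (-1.5,0) {$P_{i-1}$};
  \node (e) at (2,1.6) {$e$};
  \node (se) at (6,1.6) {$se$};
  \node (be) at (0,0) {$be$};
  \node (sbe) at (4,0) {$sbe=bse$};
  \draw[->,thick] (e) -- node[above] {$s$} (se);
  \draw[->,thick] (be) -- node[below,pos=0.35] {$s$} (sbe);
  \draw[->,dashed] (e) -- node[above left] {$b$} (be);
  \draw[->,dashed] (se) -- node[below right] {$b$} (sbe);
\end{tikzpicture}
\caption{Time runs to the right. The shaded gap of $P_i$ contains a single move of $P_{i-1}$. The transitions fired at the four corners form the arc $\alpha(e)$.}
\label{fig:square}
\end{figure}

\begin{corollary}[Livelock-freedom test]
If $T$ is self-disabling and $G^*(T)=\emptyset$, then no unidirectional ring running $T$ has a livelock.
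\end{corollary}

\subsection{Sufficient Condition: From Chains to Executions}

A \emph{backward chain} is a sequence $C_0,C_1,\dots$ of closed walks in $G_\times(T)$, of a common length $N\ge1$, in which the $w$-walk of each is the $t$-walk of the next. The chains searched in~\cite{farahat} are those that lie in $G^*(T)$ and begin with a simple cycle.

\begin{theorem}[Sufficient condition]
\label{thm:sufficient}
Suppose that in a backward chain $C_j$ is a rotation of $C_i$, where $j>i$. Then $T$ has an interleaved livelock, in the sense of Definition~\ref{def:livelock}, on the ring of size $2N(j-i)$, in which every process moves $N$ times.
\end{theorem}

\begin{proof}
Write the $t$-walk of $C_r$ as an $N$-periodic map $W_r\colon\mathbb{Z}\to T$. Put $d=j-i$ and choose $c$ with $W_j(k)=W_i(k+c)$ for all $k$. Keep $W_i,\dots,W_j$, and extend this list to all $r\in\mathbb{Z}$ by $W_{r+d}(k)=W_r(k+c)$. The function $f(h,k)=\wrt(W_{-h}(k))$ has period $dN$ in $h$ and period $N$ in $k$. By Definition~\ref{def:product},
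\begin{equation}
\label{eq:rule}
\bigl(f(h-1,k),\,f(h,k-1),\,f(h,k)\bigr)=W_{-h}(k)\in T .
\end{equation}
At time $q$, give $P_h$ the value $f(h,\lfloor(q-h)/2\rfloor)$. This is well defined for $h$ modulo $2dN$. From time $q$ to time $q+1$, each process with $q-h=2k-1$ odd fires~\eqref{eq:rule}, and the others are idle. No two firing processes are adjacent, so they may fire one at a time. At time $2N$ the configuration of time $0$ returns.
\end{proof}

\begin{remark}[Ring size]
Theorem~4 of~\cite{farahat} asserts ring size $j-i$, which is not always attainable. Take $T=\{t,u\}$ with $t=(0,1,0)$ and $u=(1,0,1)$. The cycle $(t,t)\to(u,u)\to(t,t)$ has equal $t$- and $w$-walks, so its chain closes with $j-i=1$. A process that is its own predecessor can fire neither transition.
\end{remark}

\section{The Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg:main} follows the pruning scheme of~\cite{farahat}, but measures progress in $t$-pairs instead of arcs. Write $S(G)$ for the set of $t$-pairs of the arcs of $G$.

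\begin{algorithm}[ht]
\caption{Computing $G^*(T)$}
\label{alg:main}
\begin{algorithmic}[1]
\State $G\gets G_\times(T)$
\Repeat
  \State $R\gets S(G)$
  \State Delete from $G$ the arcs whose $w$-pair is outside $R$
  \State Delete from $G$ the arcs that belong to no cycle of $G$
\Until{$S(G)=R$}
\State \Return $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and complexity]
\label{thm:algorithm}
Algorithm~\ref{alg:main} returns $G^*(T)$ in $O(|T|^6)$ time.
\end{theorem}

\begin{proof}
\textbf{Correctness.} While $G\supseteq G^*(T)$, neither deletion removes an arc of $G^*(T)$, so this inclusion persists. On exit, every arc is on a cycle and every $w$-pair is in $R=S(G)$. So $G$ is witness-closed and equals $G^*(T)$.

\textbf{Complexity.} Every round but the last shrinks $S(G)\subseteq T^2$. There are at most $|T|^4$ arcs, so a round takes $O(|T|^4)$ time using a linear-time computation of strongly connected components~\cite{tarjan}.
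\end{proof}

\section{Extensions and Their Limits}
\label{sec:extensions}

\subsection{Asymmetric Protocols}

The proof of Theorem~\ref{thm:necessary} applies self-disabling only to two moves of the same process. It therefore goes through when each $P_i$ has its own self-disabling set $T_i$. For each $i$, the moves of $P_i$ give a closed walk with nodes in $T_i\times T_{i-1}$, and every $w$-pair of that walk is a $t$-pair of the walk for $P_{i-1}$. This covers the rings with one distinguished process treated in~\cite[Section~8]{farahat}, and any other assignment of self-disabling process types.

\subsection{Non-Self-Disabling Protocols}

The \emph{burst closure} $\hat T$ of a protocol $T$ adds $(p,o,o')$ whenever a process can pass from $o$ to $o'\ne o$ while its predecessor stays at $p$. A \emph{local cycle} is a non-empty sequence of such firings from $o$ back to $o$. According to~\cite[Corollary~10]{farahat}, $G^*(\hat T)=\emptyset$ excludes livelocks even without self-disabling. This is false, because a successor can react to the intermediate values of a burst.

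\begin{proposition}[Failure of burst closure]
There is a non-self-disabling protocol $T$ without local cycles that has a livelock on three processes although $G^*(\hat T)=\emptyset$.
\end{proposition}

\begin{proof}
On eight distinct values, let $T$ consist of
\[
\begin{array}{llll}
\text{type }x: & (z_0,x_0,x_1), & (z_0,x_1,x_2), & (z_1,x_2,x_0),\\
\text{type }y: & (x_1,y_0,y_1), & (x_2,y_1,y_2), & (x_0,y_2,y_0),\\
\text{type }z: & (y_2,z_0,z_1), & (y_0,z_1,z_0). &
\end{array}
\]
There are no local cycles, and $\hat T$ adds only $(z_0,x_0,x_2)$, of type $x$. The schedule $P_0,P_1,P_0,P_1,P_2,P_0,P_1,P_2$ takes the configuration $(x_0,y_0,z_0)$ back to itself.

The two transitions in a $t$-pair have the same type. Witnesses for type $y$ have type $x$, and witnesses for type $x$ have type $z$. So a non-empty witness-closed subgraph has a cycle whose $t$-walk is of type $z$. That cycle uses the $t$-pair $\bigl((y_0,z_1,z_0),(y_2,z_0,z_1)\bigr)$, which needs a witness $w'$ with $\own(w')=y_0$ and $\wrt(w')=y_2$. There is none in $\hat T$.
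\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{The product graph.} The graph, the notion of witness closure, the statement of Theorem~\ref{thm:necessary}, backward chains and the pruning method are all due to Farahat~\cite{farahat}, who traces the description of livelocks by equivariance to~\cite{farahat-diss}. Our closing check of cyclicity and backward closure parallels the one in~\cite{farahat}, with single moves in place of rows of a torus. The simplification lies in how that check is reached from an execution.

\paragraph{Propagations and tori.} Klinkhamer and Ebnenasir~\cite{ke} show, for deterministic self-disabling processes under interleaving, that a livelock exists exactly when there is a cyclic list of propagations with a common period, each leading the next. The earlier proof of Theorem~\ref{thm:necessary} needs the forward direction of this result, carried over to non-deterministic processes. Ours builds no propagations and does not track which processes are enabled. It also does not have to close up the rows around the ring, where a shift can occur (Appendix~\ref{sec:example}). Theorem~\ref{thm:sufficient} is an explicit form of the reverse direction of their result.

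\paragraph{Token conservation and firing counts.} That neighbors take turns in a livelock is known. It expresses the token discipline of Farahat and Ebnenasir~\cite{fe}, under which enabledness travels around the ring and is conserved; see also~\cite[Remark~2]{farahat}. We obtain it by comparing firing counts. That device is classical for marked graphs, where a cyclic firing sequence of a connected graph fires all vertices equally often~\cite{chep}. Best et al.~\cite[Lemmas~2.3 and~3.2]{best} use related counts for ring Petri nets.

\section{Conclusion}
\label{sec:conclusion}

For self-disabling protocols, the soundness of the product graph test comes down to the inequalities $n_i\le n_{i-1}$. The ring forces equality, equality makes $s$ and $b$ commute, and the two maps supply the two halves of witness closure.

\paragraph{Future directions.} The test is necessarily one-sided, since livelock detection is undecidable~\cite{ke}. We have not addressed the question, raised in~\cite{farahat}, of which structural conditions on $T$ make $G^*(T)\ne\emptyset$ sufficient for a livelock. Section~\ref{sec:extensions} also leaves the task of finding a sound replacement for burst closure.

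\appendix
\section{A Detailed Example}
\label{sec:example}

Consider the $3$-coloring protocol $T=\{(a,a,a+1):a\in\mathbb{Z}_3\}$ on four processes. Firing $P_1,P_2,P_3,P_0$ gives
\[
(0,0,1,2)\to(0,1,1,2)\to(0,1,2,2)\to(0,1,2,0)\to(1,1,2,0).
\]
Every value has increased by $1$, so three such rounds form a livelock with $N=3$. The map $s$ advances four steps and $b$ goes back one. The subgraph in Theorem~\ref{thm:necessary} is the $3$-cycle on the nodes $\bigl((a,a,a+1),(a-1,a-1,a)\bigr)$.

Here $b^4=s^{-1}$: following witnesses once around the ring leads to the previous move of the same process, which fires a different transition. Each passage to a witness lowers $a$ by $1$, so an unshifted torus needs a multiple of three rows. To turn this four-process livelock into a torus, one must therefore rotate a row at the seam or add rows. The counting proof needs no such adjustment.

\end{document}
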